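# Norm Controls Size in Deep RELU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The group-norm bound of Neyshabur, Tomioka and Srebro controls the Rademacher complexity of a depth-$d$ RELU network by $2^{d-1}\psi$, where $\psi$ is the product of the $\ell_{p,q}$ norms of its layers. We draw a stronger conclusion from the same hypothesis. In the width-free regime, the network is $\epsilon$-approximated at every input by a random RELU network with $(\psi/\epsilon)^{\max\{2,p\}}$ edges, up to logarithmic factors. This size does not depend on the depth, width or input dimension, the construction uses no data, and the exponent is optimal. Outside the logarithms, $\psi$ can be replaced by a measure built from operator norms, which can be exponentially smaller. We derive Rademacher, PAC-Bayes and differentially private guarantees. The only group norm left out is per-unit $\ell_1$, for which we show that the conclusion is false.

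## 1 Introduction

The capacity of a feedforward network can be limited through its size or through the magnitude of its weights. The basic result of the second kind is the group-norm bound of [1], which is the central capacity theorem of the thesis [2]. If $\psi$ bounds the product of the $\ell_{p,q}$ norms of the layers, then networks of depth $d$ and width $H$ satisfy

$$\mathcal R_m\le \psi\,\big(2H^{[1/p^*-1/q]_+}\big)^{d-1}\,\mathcal R_m^{\rm linear}.\tag{1}$$

For $p\le2$, $q\le p^*$ and fixed depth, such networks therefore generalize at scale $\epsilon$ like models with about $\psi^2/\epsilon^2$ parameters. Is each of them actually close to a network of that size? With one hidden layer, Maurey's sampling argument [3] retains $\psi^2/\epsilon^2$ hidden units. Can a network of any depth be reduced to that many *edges*, without looking at the data? And must every layer be charged its group norm?

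Earlier refinements of (1) concern its right-hand side. Golowich, Rakhlin and Shamir [4] reduced $2^d$ to $\sqrt d$ for the Frobenius and per-unit $\ell_1$ norms. For the Frobenius norm they also removed the depth, at the slower rate $m^{-1/4}$. The later bounds [5, 6] keep $\sqrt d$ in the worst case. Spectrally normalized bounds [7], [2, Chapter 6] use operator norms, but pay for the width or for a $(2,1)$-norm. The recent bound [8] uses Frobenius and spectral norms only. None of these results produces a small network.

Existing constructions of small networks lose more. Path sampling [9] has a constant that can grow with the width when $\psi$ is fixed. Sampling the inputs of every unit gives size $\epsilon^{-\Theta(d)}$ [10]. Sampling the units of every layer gives about $\epsilon^{-4}$ edges in the Euclidean case [11]. The compression of [12] requires noise stability on the data. Closest to our method are the randomized descriptions of Daniely and Granot [13], which treat smooth activations at constant depth and Lipschitz activations at depth two. We know of no earlier result attaining the size $\epsilon^{-2}$, up to logarithms, uniformly in the depth.

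### 1.1 Main Contributions

1. *From norm to size (Section 3.1).* We compress networks of any depth and width to nearly optimal size, in terms of a measure $\chi\le\psi$.
2. *Generalization (Section 3.2).* Up to logarithms, $\chi$ replaces $2^{d-1}\psi$ in the worst-case form of (1). Since the compression uses no data, it also gives a PAC-Bayes prior and a private learner.
3. *The exceptional norm (Section 4).* Compression at this rate is impossible for $(p,q)=(1,\infty)$, even for networks whose Rademacher complexity is small. So the conclusion does not follow from a Rademacher bound.

## 2 Preliminaries

A layered network $\mathbf w=(W_1,\dots,W_d)$ computes
$$f_{\mathbf w}(x)=W_d\,\sigma(W_{d-1}\cdots\sigma(W_1x)),$$
where $\sigma(z)=\max\{z,0\}$ and $W_d$ has one row. We assume that no $W_l$ is zero. Inputs lie in $\mathcal X=\{x\in\mathbb R^n:\|x\|_{p^*}\le1\}$, where $1/p+1/p^*=1$. Other radii follow by scaling. We write $\bar p=\max\{2,p\}$.

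The group norm $\|W\|_{p,q}$ is the $\ell_q$ norm of the vector of $\ell_p$ norms of the rows, and $\psi(\mathbf w)=\psi_{p,q}(\mathbf w)=\prod_l\|W_l\|_{p,q}$.

The approximating networks are RELU networks on a directed acyclic graph, with a bias node and a linear output. Their *size* is their number of edges.

On a sample of size $m$, the Rademacher complexity is $\mathcal R_m(\mathcal F)=\mathbb E_\xi\sup_{f\in\mathcal F}|\frac1m\sum_i\xi_if(x_i)|$. For labels $y=\pm1$, we let $L_\gamma(f)=\mathbb P[yf(x)\le\gamma]$, and $\hat L_\gamma(f)$ is its empirical version.

## 3 Group Norm Regularization

### 3.1 From Norm to Size

Suppose $q\le p^*$. Hölder's inequality gives $\|W\|_{q\to q}\le\|W\|_{p,q}$. For $R\ge1$ define

$$\psi_R(\mathbf w)=\|W_1\|_{p,q}\prod_{l=2}^d\max\Big\{\|W_l\|_{q\to q},\ \frac{\|W_l\|_{p,q}}R\Big\}.$$

Thus $\psi_1=\psi$, and for large $R$ every layer after the first is charged only its operator norm.

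**Theorem 1.** *Let $1\le p,q<\infty$ with $q\le p^*$. There is a constant $C=C(p,q)\ge1$ for which the following holds with*
$$\chi(\mathbf w)=\min_{R\ge1}R^C\psi_R(\mathbf w)\ \le\ \psi(\mathbf w).$$
*Take any layered network $\mathbf w$, any $0<\epsilon\le\psi(\mathbf w)$ and any $0<\eta\le1/2$, and put $\Lambda=\ln\frac{4\psi(\mathbf w)}{\epsilon\eta}$. There is a random RELU network $g$, always of depth at most $C\Lambda$ and size at most*
$$\big(\chi(\mathbf w)/\epsilon\big)^{\bar p}\,\Lambda^C,$$
*such that*
$$\mathbb P\big[\,|g(x)-f_{\mathbf w}(x)|>\epsilon\,\big]\le\eta\qquad\text{for every }x\in\mathcal X.\tag{2}$$
*Moreover, $g/\epsilon$ can be written as a list of edges with dyadic weights in $(\chi(\mathbf w)/\epsilon)^{\bar p}\Lambda^C\ln(2n)$ bits.*

**Proof sketch.** Uniform convexity lets us cut the network at depth $O(\Lambda)$. Multilevel sampling then compresses one layer at a time, but it loses a logarithmic factor per layer, and the product of these losses is too large. We therefore split every third layer into a low-rank part, a part with small row sums, and a part with small operator norm. The few low-rank features are computed once and shared. The other two parts are small enough to cancel the losses. The full proof is in Sections 5.1–5.4. ∎

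The theorem also covers the width-dependent regime of (1). If $q>p^*$, apply it to the pair $(p,p^*)$ and use $\psi_{p,p^*}\le H^{(d-1)(1/p^*-1/q)}\psi_{p,q}$. The only pair allowed in (1) and omitted here is $(1,\infty)$.

The gap between $\chi$ and $\psi$ can be exponential in the depth. If the intermediate layers are $H\times H$ permutation matrices, $\psi$ pays $H^{1/q}$ for each of them, while $\chi$ pays at most $H^{C/q}$ in total.

### 3.2 Generalization and Capacity

For numbers $\chi\le\psi$, let $\mathcal F_{\chi,\psi}$ contain all $f_{\mathbf w}$, of any depth and width, with $\chi(\mathbf w)\le\chi$ and $\psi(\mathbf w)\le\psi$. The class in (1) is contained in $\mathcal F_{\psi,\psi}$.

Apply Theorem 1 with $\eta=1/(2m)$ and count bit strings. For each $\epsilon\le\chi$ we obtain a finite class $\mathcal G_\epsilon$, *chosen before seeing any data*, with
$$\ln|\mathcal G_\epsilon|\le(\chi/\epsilon)^{\bar p}\,\ln^{C'}(8m\psi/\epsilon)\,\ln(2n).\tag{3}$$
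By a union bound, on any $m$ inputs every $f\in\mathcal F_{\chi,\psi}$ is uniformly within $\epsilon$ of a member of $\mathcal G_\epsilon$. Here and below, $C'$ denotes constants depending only on $p$ and $q$.

**Corollary 2.** *For any sample of $m$ points in $\mathcal X$,*
$$\mathcal R_m(\mathcal F_{\chi,\psi})\le\frac{\chi}{m^{1/\bar p}}\,\ln^{C'}\!\Big(\frac{8m\psi}\chi\Big)\sqrt{\ln(2n)}.$$
*If $p>1$, the factor $\sqrt{\ln(2n)}$ can be omitted.*

The rate $m^{-1/\bar p}$ is the worst-case rate of linear predictors. Compared with (1), the factor $2^{d-1}$ is gone and $\psi$ appears only inside a logarithm.

**Corollary 3.** *Fix $0<\gamma\le\chi$ and $\delta\in(0,1)$, and let $\Delta=\frac1m\ln(2|\mathcal G_{\gamma/2}|/\delta)$, so that $\Delta=\tilde O((\chi/\gamma)^{\bar p}/m)$. For $m$ i.i.d. examples, each of the following holds with probability at least $1-\delta$.*

*(a) Every $f\in\mathcal F_{\chi,\psi}$ satisfies $L_0(f)\le\hat L_\gamma(f)+\sqrt{2\hat L_\gamma(f)\Delta}+6\Delta$.*

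*(b) For a given $0<\alpha\le1$, an $\alpha$-differentially private learner outputs $g$ with $L_0(g)\le\hat L+\sqrt{2\hat L\Delta}+6\Delta/\alpha$, where $\hat L=\min_{f\in\mathcal F_{\chi,\psi}}\hat L_\gamma(f)$.*

Part (a) is a PAC-Bayes bound with the uniform prior on $\mathcal G_{\gamma/2}$. For $p=q=2$, take $R^2$ to be the largest stable rank of a layer. This removes the width from the spectrally normalized bound of [2], at the price of higher powers of the depth and stable ranks. Part (b) gives, for RELU networks, the kind of size-independent private margin guarantee asked for in [14].

### 3.3 Tightness

**Claim 4.** *For every depth $d\ge2$ and all small $\epsilon$, there is a network with $\chi=\psi=1$ for which (2) with $\eta=1/4$ requires size $\Omega(\epsilon^{-\bar p})$.*

*Proof.* Take $f(x)=\sigma(n^{-1/p}\sum_jx_j)$, followed by a chain of unit weights.

First let $n=\lfloor(3\epsilon)^{-p}\rfloor$. The value of $f$ at each standard basis vector exceeds $f(0)$ by at least $3\epsilon$. So $g$ reads each coordinate with probability at least $1/2$, and its expected size is at least $n/2$.

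Next let $n$ be large and $x=n^{-1/p^*}y$ with $y\in\{0,1\}^n$. Then $f(x)$ is the mean of $y$, so $g$ distinguishes i.i.d. bits of mean $\frac12+2\epsilon$ from those of mean $\frac12-2\epsilon$ with probability at least $2/3$. On $N$ coordinates these laws have KL divergence $O(N\epsilon^2)$. Pinsker's inequality gives $N=\Omega(\epsilon^{-2})$. ∎

## 4 Per-Unit and Path Regularization

The remaining pair $(1,\infty)$ is per-unit $\ell_1$ regularization, which is equivalent to the $\ell_1$ path norm [1].

**Theorem 5.** *There is $c>0$ such that, for arbitrarily small $\epsilon$, some layered network on $[-1,1]^n$ with $\psi_{1,\infty}\le1$ and $d+\ln n=O(\ln(1/\epsilon))$ has the following property. No random network of size at most $\epsilon^{-2-c}$ satisfies (2) with $\eta=1/4$.*

The proof is in Section 5.6. By [4], networks with these parameters have Rademacher complexity $O(\sqrt{\ln(1/\epsilon)/m})$, so small Rademacher complexity does not imply compression at the matching size.

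The bound (1) treats overall and per-unit $\ell_1$ regularization alike, although [2] expects the former to be more restrictive. Theorems 1 and 5 separate the two in terms of size.

## 5 Proofs

Put $u=\max\{2,q\}$ and $s=u^*\in(1,2]$. The units of each layer will carry a probability measure $\nu$. We write $|h|_r$ for the $L^r(\nu)$ norm, which increases with $r$, and $\langle\cdot,\cdot\rangle$ for the corresponding pairing. A *kernel* acts by $(Kh)(i)=\langle K(i,\cdot),h\rangle$. The ramp function is $\bar\sigma(z)=\min\{\sigma(z),1\}$.

### 5.1 Reducing the Depth

Cutting a network at a nearly rank-one layer is an idea of [4], where the error decays polynomially in the depth. We need exponential decay.

**Lemma 6.** *Suppose that $|z_1(x)|_\infty\le1$ on $\mathcal X$, that $z_l=K_l\sigma(z_{l-1})$ with $z_d$ scalar, and that all kernel rows have $|\cdot|_s\le1$. Let $0<\delta\le1$, and suppose $k=1+\lceil(u8^u+2)\ln(2/\delta)\rceil<d$. Let $F$ be the map $\sigma(z_k)\mapsto z_d$ defined by the upper layers. Then some $e\ge0$ with $|e|_u=1$ satisfies*
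$$\big|z_d-F(e)\langle e^{u-1},\sigma(z_k)\rangle\big|\le\delta\quad\text{on }\mathcal X.$$

*Proof.* Write $h_l=\sigma(z_l)$. The layer maps and $F$ are positively homogeneous, and by Hölder's inequality they are 1-Lipschitz for $|\cdot|_u$. If $|h_k|_u\le\delta/2$ on $\mathcal X$, any $e$ works.

Otherwise fix $x_0$ with $|h_k(x_0)|_u>\delta/2$, and set
$$e_l=\frac{h_l(x_0)}{|h_l(x_0)|_u},\qquad e_l^*=e_l^{u-1},\qquad\alpha_l=\frac{|h_{l+1}(x_0)|_u}{|h_l(x_0)|_u}\le1 .$$
Then $|e_l^*|_s=\langle e_l^*,e_l\rangle=1$ and $\sigma(K_{l+1}e_l)=\alpha_le_{l+1}$.

Fix $x$, and let $r_l=\min_{t\ge0}|h_l(x)-te_l|_u$. Then $r_{l+1}\le r_l\le1$. Put $t_l=\langle e_l^*,h_l(x)\rangle\ge0$ and $v_l=h_l(x)-t_le_l$. We have $\langle e_l^*,v_l\rangle=0$. Since $t_l$ is within $r_l$ of the minimizing $t$, we also have $|v_l|_u\le2r_l$.

Clarkson's inequality [15] states that $|\frac{a+b}2|_s^u+|\frac{a-b}2|_s^u\le1$ whenever $|a|_s,|b|_s\le1$. For a row $a$ of $K_{l+1}$,
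$$\Big|\frac{a+e_l^*}2\Big|_s\ge\frac{\langle a,e_l\rangle+1}2\ge\sigma(\langle a,e_l\rangle),$$
and so $|a-e_l^*|_s^u\le2^u(1-\sigma(\langle a,e_l\rangle)^u)$. Use $\langle a,v_l\rangle=\langle a-e_l^*,v_l\rangle$ and average over the rows. This gives
$$r_{l+1}\le|K_{l+1}v_l|_u\le4(1-\alpha_l^u)^{1/u}\,r_l .$$

Thus $r_{l+1}\le r_l/2$ unless $\alpha_l^u<1-8^{-u}$. Since $\prod_{l<k}\alpha_l>\delta/2$, there are at most $u8^u\ln(2/\delta)$ such exceptions. Hence $r_k\le\delta/2$, and $|F(h_k(x))-t_kF(e_k)|\le|v_k|_u\le\delta$. Take $e=e_k$. ∎

**Lemma 7.** *Let $R\ge1$ and $0<\epsilon\le\psi(\mathbf w)$. There is a ramp network*
$$z_1(i)=w_i^\top x,\qquad z_l=K_l\bar\sigma(z_{l-1})\quad(2\le l\le D),$$
*with $D\le C'\ln(8\psi(\mathbf w)/\epsilon)$, with $\|w_i\|_p\le1$, and with all rows satisfying $|\cdot|_s\le R$, such that:*

*(a) $|f_{\mathbf w}-\Gamma z_D|\le\epsilon/4$ on $\mathcal X$, for some $|\Gamma|\le R^2\psi_R(\mathbf w)$;*

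*(b) each map $F_l:z_l\mapsto z_D$ defined by the upper layers is 1-Lipschitz for $|\cdot|_u$.*

*Proof.* Let $a_l(i)=\|W_l[i,:]\|_p/\|W_l\|_{p,q}$. Ignore units with $a_l(i)=0$, and give the others probability $\nu_l(i)=a_l(i)^q$.

Divide the pre-activation of unit $i$ in layer $l$ by $a_l(i)\prod_{k\le l}\|W_k\|_{p,q}$. The result is a RELU network computing $f_{\mathbf w}/\psi(\mathbf w)$. Its first-layer weight vectors have unit $\ell_p$ norm, and its kernels are
$$K_l(i,j)=\frac{W_l[i,j]\;a_{l-1}(j)^{1-q}}{\|W_l[i,:]\|_p}.$$
Their rows satisfy $|K_l(i,\cdot)|_s\le|K_l(i,\cdot)|_{q^*}\le\|W_l[i,:]\|_{q^*}/\|W_l[i,:]\|_p\le1$, because $q^*\ge p$.

Coordinatewise multiplication by $a_l$ is an isometry from $L^q(\nu_l)$ into $\ell_q$. So the $L^q\to L^q$ norm of $K_l$ is at most
$$\rho_l:=\max\{\|W_l\|_{q\to q}/\|W_l\|_{p,q},\,1/R\}.$$
Note that $\psi_R=\psi\prod_{l\ge2}\rho_l$. Let $k$ be as in Lemma 6 with $\delta=\epsilon/(4\psi(\mathbf w))$.

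*Case $d\le k$.* Divide the first layer by $R$ and each $K_l$ by $\rho_l$. The kernels now have $L^q$ operator norm at most 1, and rows with $|\cdot|_{q^*}\le R$. Hence $|z_l|_q\le1/R$ and $|z_l|_\infty\le1$, so replacing $\sigma$ by $\bar\sigma$ changes nothing on $\mathcal X$. Then (a) holds with $\Gamma=R\psi_R$, and (b) holds because $|\cdot|_q\le|\cdot|_u$.

*Case $d>k$.* Replace the layers above $k$ by the single row $e^{u-1}$ from Lemma 6. Rescale layers $1,\dots,k-1$ as before, and leave the last two unscaled. These two have norm at most 1 as maps $L^q\to L^\infty$ and $L^u\to\mathbb R$, respectively. So again $|z_l|_\infty\le1$, and (b) holds. Part (a) holds with $\Gamma=R\psi F(e)\prod_{2\le l<k}\rho_l$. Since $|F(e)|\le\prod_{l>k}\rho_l$, we get $|\Gamma|\le R\psi_R/\rho_k\le R^2\psi_R$. ∎

### 5.2 Sampling

Fix integers $\kappa\ge u$ and $N_0\le4^\kappa$. Put $\lambda=C_0R\kappa^3$, where $C_0$ is a large absolute constant. For a random function $g$ on $\mathcal X$, write
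$$\|g\|=\sup_{x\in\mathcal X}(\mathbb E|g(x)|^\kappa)^{1/\kappa}.$$

Until the last step, our networks consist of linear units and ramp units. They are built in stages, using finitely supported random choices.

- A *base* $Y$ is the random network built so far, together with all random choices made so far.
- A *target* is a random function determined by those choices. It need not be computed by $Y$.
- An *extension* adds units, which may read the inputs and the units of $Y$. Its distribution may depend on $Y$, but not on $x$. An extension with no edges outputs 0.

**Definition.** A target $g$ has *cost $A$ over $Y$* if, for every integer $1\le N\le N_0$, some extension with fewer than $N$ edges has an output $\hat g$ with $\|\hat g-g\|\le A/\sqrt N$.

Taking $N=1$ shows that $\|g\|\le A$. A cost remains valid when the base is extended. If $y$ is a unit of $Y$ and $c$ is determined by $Y$, then $cy$ has cost $\|cy\|$, since one edge computes it.

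Parts (b) and (c) of the next lemma use the multilevel Monte Carlo method [16]; compare also [13].

**Lemma 8.** *Let the coefficients $c_i$ and the kernel $K$ be deterministic.*

*(a) If $g_1,g_2,g_3$ have costs $A_1,A_2,A_3$, then $\bar\sigma(\sum c_ig_i)$ has cost $\lambda\sum|c_i|A_i$.*

*(b) If each of finitely many targets $g_i$ has cost $A$, then $\sum c_ig_i$ has cost $\lambda A\sum|c_i|$.*

*(c) Suppose in addition that $|g_i|\le1$ and $|K(j,i)|\le1$. For every $N\le N_0$ there is a single extension $Y'$ with fewer than $N$ edges, and there are targets $b(j)$ of cost $\lambda$ over $Y'$, such that $\|b(j)-(Kg)(j)\|\le\lambda A/\sqrt N$ for all $j$.*

*(d) If $\|w\|_p\le1$, then $w^\top x$ and $\bar\sigma(w^\top x)$ have cost $\lambda N_0^{1/2-1/\bar p}$ over the empty base.*

*Proof.* (a) For $N\le3$, output 0. Otherwise give each $g_i$ the budget $\lfloor(N-1)/3\rfloor\ge N/6$, and join the three outputs in one ramp unit.

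(b), (c) Both parts use the same estimator of $(Kg)(j)=\mathbb E_{i\sim\nu}K(j,i)g_i$, where $|K|\le1$. If $N<16\kappa$, take $b(j)=0$. Otherwise let $J\ge1$ be the largest integer with $4\kappa4^J\le N$. Then $J\le\kappa$.

For $0\le k\le J$, let $g_i^k$ approximate $g_i$ with fewer than $4^k$ edges and error at most $A2^{-k}$. In particular $g_i^0=0$. For each $1\le k\le J$, make $n_k=4^{J-k}$ draws, all independent given $Y$. Draw $(k,t)$ picks $i_{k,t}\sim\nu$, builds fresh copies of $g^k_{i_{k,t}}$ and $g^{k-1}_{i_{k,t}}$, and computes their difference in a unit $y_{k,t}$. Set
$$b(j)=\sum_{k=1}^J\frac1{n_k}\sum_{t=1}^{n_k}K(j,i_{k,t})\,y_{k,t}.$$
Even with one further edge per draw, this uses at most $3J4^J<N$ edges.

The conditional mean of $b(j)$ given $Y$ telescopes to $\mathbb E_{i\sim\nu}K(j,i)\,\mathbb E[g_i^J\mid Y]$. This is within $A2^{-J}$ of $(Kg)(j)$ in the norm $\|\cdot\|$.

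Since $\|y_{k,t}\|\le3A2^{-k}$, each conditionally centered summand has norm at most $6A2^{-k}/n_k$. Martingale differences satisfy $\|\sum X_t\|_{L^\kappa}^2\le(\kappa-1)\sum\|X_t\|_{L^\kappa}^2$ for $\kappa\ge2$ [17]. So the centered sum has norm at most $6\kappa A2^{-J}$, and
$$\|b(j)-(Kg)(j)\|\le7\kappa A2^{-J}\le28\kappa^{3/2}A/\sqrt N.\tag{4}$$

For (b), take $\nu(i)\propto|c_i|$ and the single row $K(i)=\operatorname{sign}c_i$. Compute $b\sum|c_i|$ with the further edges. This proves (b) with $28\kappa^{3/2}$ in place of $\lambda$.

For (c), first replace $g_i^k$ by 0 whenever $\|g_i^k-g_i\|>1$. Then $\|y_{k,t}\|\le2$, so each $K(j,i_{k,t})y_{k,t}$ has cost 2 over $Y'$. The target $b(j)$ is a deterministic combination of these, with total weight $J$. By (b) it has cost $56\kappa^{5/2}\le\lambda$.

(d) By scaling, assume $\|w\|_p=1$. Draw $j$ with probability $|w_j|^p$ and let $Z=\operatorname{sign}(w_j)|w_j|^{1-p}x_j$. Set $Z=0$ instead if $|w_j|<1/(nN_0)$. Then $|\mathbb EZ-w^\top x|\le1/N_0$ and $\|Z\|_{L^{p^*}}\le1$. So $\mathbb E|Z|^\beta\le1$ for $\beta=\min\{2,p^*\}$.

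Average $t$ independent copies of $Z$, each clipped to $[-T,T]$ with $T=t^{1/\beta}$. Clipping adds bias at most $T^{1-\beta}=t^{-1/\bar p}$. The summands are bounded by $T/t=t^{-1/\bar p}$, and their total variance is at most $T^{2-\beta}/t=t^{-2/\bar p}$. By Bernstein's inequality, the error in $\|\cdot\|$ is $O(\kappa t^{-1/\bar p})$ for $t\le N_0$.

The clipped variable equals $T(\bar\sigma(Z/T)-\bar\sigma(-Z/T))$. So the average, or its ramp, needs $4t$ edges. Take $t=\lfloor(N-1)/4\rfloor$, output 0 if $N\le4$, and use $N^{-1/\bar p}\le N_0^{1/2-1/\bar p}/\sqrt N$. ∎

### 5.3 Three Layers Without Loss

Lemma 8 multiplies the cost by a power of $\lambda$ at each layer. The next lemma, which is the main step, replaces this multiplication by an addition to the base.

**Lemma 9.** *There is $Q=\lambda^{C_1}$, with $C_1\ge9$ depending only on $u$, such that the following holds. Let $K_1,K_2,K_3$ have rows with $|\cdot|_s\le R$. Let $g$ be a vector of $[0,1]$-valued targets, each of cost $A\ge Q$ over $Y$, and put $z=K_3\bar\sigma(K_2\bar\sigma(K_1g))$. Then there are an extension $Y'$ with at most $QN_0$ edges and targets $\tilde z(i)$ such that, for every $i$,*
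$$\|\tilde z(i)-z(i)\|\le QA/\sqrt{N_0}\qquad\text{and}\qquad\bar\sigma(\tilde z(i))\text{ has cost }A\text{ over }Y'.$$

*Proof.* Define the following powers of $\lambda$, in this order:
$$\theta_2=\lambda^{-9},\quad M_2=(\lambda^2/\theta_2)^{u-1},\quad\theta_1=\lambda^{-8}/M_2,\quad M_1=(\lambda^2/\theta_1)^{u-1},$$
$$\rho=\lambda^{-3}/M_1,\quad\tau=(\rho/M_2)^{u/2},\quad k_0=M_2^2/\tau^2,\quad Q=\lambda^9k_0M_1M_2 .$$

*Splitting the kernels.* For $j=1,2$ write $K_j=\bar K_j+S_j$, where $\bar K_j$ keeps the entries of magnitude at most $M_j$. Since $(s-1)(u-1)=1$, the rows of $S_j$ satisfy $|\cdot|_1\le R^sM_j^{1-s}\le\theta_j$.

As an operator between $L^2$ spaces, $\bar K_2$ has Hilbert–Schmidt norm at most $M_2$. So it has $k\le k_0$ singular values above $\tau$. Let $v_1,\dots,v_k$ be the corresponding orthonormal right singular functions. Projecting each row onto their span gives
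$$\bar K_2h=\sum_{a\le k}c_a\langle v_a,h\rangle+Bh .$$
Here $|c_a|_\infty\le M_2$, the rows of $B$ satisfy $|\cdot|_2\le M_2$, and $B$ has $L^2$ operator norm at most $\tau$. Consequently, for every vector $e$,
$$|Be|_u\le|Be|_2^{2/u}\,|Be|_\infty^{1-2/u}\le\tau^{2/u}M_2|e|_2\le\rho|e|_u.\tag{5}$$

*The shared features.* Let $h=\bar\sigma(K_1g)$. By Lemma 8(a,b) and $R\le\lambda$, the entries of $h$ have cost $\lambda^3A$. Each $\langle v_a,h\rangle$ therefore has cost $\lambda^4A$, and it has magnitude at most 1.

Form $Y'$ by adding, for each $a$, an approximation $y_a$ of $\langle v_a,h\rangle$ with fewer than $N_0$ edges. Using 0 when that is better, we may assume its error is at most $\min\{1,\lambda^4A/\sqrt{N_0}\}$. Then $y_a$ has cost 2 over $Y'$. Define
$$\tilde z=K_3\,\bar\sigma\Big(\sum_ac_ay_a+S_2h+Bh\Big).$$
We have $\|\tilde z(i)-z(i)\|\le Rk_0M_2\lambda^4A/\sqrt{N_0}\le QA/\sqrt{N_0}$.

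*The new cost.* Fix $i$ and a budget $N\le N_0$. We approximate $t=\bar\sigma(\tilde z(i))$ in two stages. Each uses fewer than $N'=\lceil N/2\rceil$ edges, so together they use fewer than $N$.

In the first stage, apply Lemma 8(c) to $\bar K_1/M_1$ and $g$. This gives an extension $Y''$ of $Y'$ and a vector of targets $b$. Put $\hat h=\bar\sigma(M_1b+S_1g)$. Every entry satisfies $\|\hat h(j)-h(j)\|\le M_1\lambda A/\sqrt{N'}$.

Let $\hat t$ be $t$ with $Bh$ replaced by $B\hat h$; the term $S_2h$ is left as it is. By Hölder's inequality and (5), we have $|\hat t-t|\le R\rho|\hat h-h|_u\le R\rho|\hat h-h|_\kappa$ pointwise. Therefore
$$\|\hat t-t\|\le\frac{\rho M_1\lambda^2A}{\sqrt{N'}}=\frac{A}{\lambda\sqrt{N'}}.$$

In the second stage, we approximate $\hat t$ over $Y''$. Lemma 8(a,b) gives the following costs for each entry.

| Target | Cost over $Y''$ |
|---|---|
| $\hat h$ | $\lambda^2(M_1+\theta_1A)$ |
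| $B\hat h$ | $\lambda^3M_2(M_1+\theta_1A)$ |
| $S_2h$ | $\lambda^4\theta_2A$ |
| $\sum_ac_ay_a$ | $2\lambda k_0M_2$ |

Applying a ramp, the row of $K_3$, and the final ramp multiplies the sum of the last three costs by at most $\lambda^4$. So $\hat t$ has cost
$$2\lambda^5k_0M_2+\lambda^7M_1M_2+(\lambda^7M_2\theta_1+\lambda^8\theta_2)A\ \le\ \frac{3Q}{\lambda^2}+\frac{2A}\lambda\ \le\ \frac{3A}\lambda .$$
The total error of the two stages is at most $4A/(\lambda\sqrt{N'})\le A/\sqrt N$. ∎

### 5.4 Proof of Theorem 1

Let $R$ attain the minimum defining $\chi(\mathbf w)$. Since $|f_{\mathbf w}|\le\psi_R$ on $\mathcal X$, we may take $g=0$ if $\epsilon\ge\psi_R$. Otherwise $R\le\psi/\psi_R\le\psi/\epsilon$. This uses only $C\ge1$, so the constants below do not depend on $C$.

Take the network of Lemma 7, and set
$$\delta=\frac{\epsilon}{6R^2\psi_R},\qquad N_0=\big\lceil(DQ^2/\delta)^{\bar p}\big\rceil,\qquad A=QN_0^{1/2-1/\bar p}.$$
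We have $\ln N_0\le C'(\Lambda+\ln\kappa)$. So we can choose $\kappa=O(\Lambda)$ with $N_0\le4^\kappa$ and $\kappa\ge\max\{u,\ln(1/\eta)\}$.

*Construction.* Start with $\tilde z_1=z_1$. By Lemma 8(d), the entries of $\bar\sigma(\tilde z_1)$ have cost $A$. While $l+3<D$, apply Lemma 9 to $\bar\sigma(\tilde z_l)$ and the next three kernels. This extends the base and defines $\tilde z_{l+3}$, whose ramps again have cost $A$. By Lemma 7(b) and $u\le\kappa$,
$$\|F_{l+3}(\tilde z_{l+3})-F_l(\tilde z_l)\|\le QA/\sqrt{N_0}.$$
When this stops, at most three kernels remain. By Lemma 8, $F_l(\tilde z_l)$ has cost $\lambda^8A\le QA$. Let $\hat z$ approximate it with budget $N_0$.

The whole network has at most $DQN_0$ edges, and
$$\|\hat z-z_D\|\le DQA/\sqrt{N_0}=DQ^2N_0^{-1/\bar p}\le\delta .$$
By Markov's inequality, at each $x$ we have $|\Gamma\hat z-\Gamma z_D|\le\epsilon/2$ except with probability $3^{-\kappa}\le\eta$.

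*Size and depth.* Replace each hidden linear unit by $\sigma(z)-\sigma(-z)$ and each ramp by $\sigma(z)-\sigma(z-1)$. This multiplies the size by a constant. Since $Q=(C_0R\kappa^3)^{C_1}$ and $D,\kappa=O(\Lambda)$, the size is at most $(R^{C'}\psi_R/\epsilon)^{\bar p}\Lambda^{C'}$.

Each construction in Lemma 8 puts at most two layers on top of the units it uses, and Lemma 9 nests a bounded number of these constructions. The depth is therefore $D'=O(D)$.

*Bits.* Consider the network computing $\Gamma\hat z/\epsilon$, and let $N$ be its size. The weights introduced in Lemma 8(d) are at most $(nN_0)^p$. The final scaling is at most $R^2\psi/\epsilon$, and all other weights are at most $Q$. So every weight is bounded by some $T\ge1$ with $\ln T=O(\Lambda+\ln n)$.

The inputs lie in $[-1,1]^n$. By induction on depth, moving every weight by at most $\theta\le1$ moves the output by at most $\theta D'(2NT)^{D'}$. Rounding to $O(\Lambda(\Lambda+\ln n))$ bits per weight thus changes the output by at most $1/4$. The endpoints of an edge take $O(\Lambda+\ln n)$ more bits.

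Let $g$ be $\epsilon$ times the rounded network. The three errors sum to at most $\epsilon/4+\epsilon/2+\epsilon/4$. Taking $C$ large enough completes the proof. ∎

### 5.5 Proofs of the Corollaries

*Corollary 2.* Let $\epsilon_j=\chi2^{-j}$ for $0\le j\le J=\lceil(\log_2m)/\bar p\rceil$. Approximate $f$ on the sample by $g_j\in\mathcal G_{\epsilon_j}$, with $g_0=0$. The increments $g_j-g_{j-1}$ are bounded by $3\epsilon_j$ on the sample. Massart's finite class lemma gives
$$\mathcal R_m\le\epsilon_J+\sum_{j=1}^J3\epsilon_j\sqrt{2\ln(2|\mathcal G_{\epsilon_j}||\mathcal G_{\epsilon_{j-1}}|)/m}.$$
Now substitute (3) and use $2^{j(\bar p/2-1)}\le C'm^{1/2-1/\bar p}$.

Suppose $p>1$. Every subspace of $\ell_{p^*}^n$ of dimension at most $m$ embeds with distortion 2 in $\ell_{p^*}^{n'}$, where $n'\le(2m)^{C'}$ [18]. Embed the span of the sample, with a map of norm at most 1. Transfer each first-layer functional to the image and extend it by the Hahn–Banach theorem. The values on the sample are unchanged, and $\|W_1\|_{p,q}$, $\chi$ and $\psi$ at most double. Apply the bound in dimension $n'$. ∎

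*Corollary 3.* Attach an event to each $g\in\mathcal G_{\gamma/2}$. By the multiplicative Chernoff bound, with probability $1-\delta/2$ their true and empirical probabilities all satisfy
$$P\le\hat P+\sqrt{2\hat P\Delta}+2\Delta.\tag{6}$$

For (a) we follow [19] and use the events $yg(x)\le\gamma/2$. For the random $g$ associated with $f$, property (2) gives $L_0(f)\le\mathbb E_gP+\eta$ and $\mathbb E_g\hat P\le\hat L_\gamma(f)+\eta$. Average (6) using Jensen's inequality, and note that $\eta=1/(2m)\le\Delta$.

For (b), use the events $yg(x)\le0$. Some $g\in\mathcal G_{\gamma/2}$ has $\hat L_0(g)\le\hat L$. The exponential mechanism [20] selects $g$ with probability proportional to $\exp(-\alpha m\hat L_0(g)/2)$. It is $\alpha$-differentially private, and with probability $1-\delta/2$ it returns $g$ with $\hat L_0(g)\le\hat L+2\Delta/\alpha$. Substitute this in (6). ∎

### 5.6 Proof of Theorem 5

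*A family of unit vectors.* Let $P=2^{200}$. List the $P-1$ dyadic intervals $J\subseteq\{1,\dots,P\}$ with $|J|\ge2$ in order of increasing length, and attach a sign $b_J$ to each. For a singleton $J$, let $y_J$ be the corresponding standard basis vector. For an interval with halves $J_0,J_1$, let $y_J=y_{J_0}+b_Jy_{J_1}$. Define the unit vectors
$$w(b)=\frac{y_{\{1,\dots,P\}}}{\sqrt P},\qquad v_J(b,e)=\frac{y_{J_0}+e\,y_{J_1}}{\sqrt{|J|}}\qquad(e=\pm1).$$
The vector $v_J(b,e)$ depends only on $e$ and on signs listed before $b_J$. The restriction of $w(b)$ to $J$ is $\pm y_J/\sqrt P$. So, with $\alpha_J=\sqrt{|J|/P}$,
$$|w(b)^\top v_J(b,e)|=\alpha_J\,\mathbf 1[e=b_J],\qquad\sum_J\alpha_J^2=200.\tag{7}$$

Partition $\mathbb R^P$ according to the signs of the inner products with these finitely many unit vectors, discarding null cells. Let $\pi_j$ be the standard Gaussian measure of cell $j$, and let $\operatorname{sg}_j(v)$ be the sign belonging to $v$ on that cell. Grothendieck's identity gives
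$$\sum_j\pi_j\operatorname{sg}_j(w)\operatorname{sg}_j(v)=\tfrac2\pi\arcsin(w^\top v).\tag{8}$$

*The networks.* By induction on $d$ we construct a depth-$d$ network $f_d$ whose rows all have $\ell_1$ norm at most 1. With it we construct amplitudes $a_1,\dots,a_T\in(0,1]$, sign vectors $S(\theta)$ for $\theta\in\{\pm1\}^T$, and points $x_t(\theta_{<t},e)$ of the cube, such that
$$f_d\big(S(\theta)\odot x_t(\theta_{<t},e)\big)=a_t\,e\,\theta_t.\tag{9}$$
Here $\odot$ is the coordinatewise product. For $d=1$, take $f_1(x)=x$, $T=1$, $a_1=1$, $S(\theta)=\theta$ and $x_1=e$.

The next network has one block of inputs $x^j$ for each cell, and one further input $r$:
$$z=\sum_j\pi_jf_d(x^j),\qquad f_{d+1}=\tfrac13\big(\sigma(z)+\sigma(-z)-\sigma(r)\big).$$
A chain of unit weights carries $\sigma(r)$ upward, so all rows still have $\ell_1$ norm at most 1.

The new signs are $b^t_J$, ordered first by $t$ and then by $J$. Put $\theta^j_t=\operatorname{sg}_j(w(b^t))$. The new sign vector is $S(\theta^j)$ on block $j$ and $+1$ on $r$. The point for the index $(t,J)$ and the sign $e$ is
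$$x^j=x_t\big(\theta^j_{<t},\ \operatorname{sg}_j(v_J(b^t,e))\big),\qquad r=a_t\arcsin(\alpha_J)/\pi .$$
It depends only on $e$ and on earlier signs.

By (7)–(9), we have $|z|=2r\,\mathbf 1[e=b_J^t]$, so the output is $e\,b_J^t\,r/3$. Since $r/3\ge a_t\alpha_J/10$ and the network is homogeneous, we can scale the point down so that the new amplitude is exactly $a_t\alpha_J/10$. This completes the induction.

By (7), at depth $d$ we have $\sum_ta_t^2=2^{d-1}$. The amplitudes take at most $200d$ distinct values, all in $[2^{-104(d-1)},10^{-(d-1)}]$. So some value $a$ occurs $T'\ge2^{d-1}/(200d\,a^2)$ times. Put $\epsilon=a/2$. The number of cells is an absolute constant, so $d+\ln n=O(\ln(1/\epsilon))$.

*The lower bound.* We use the standard information argument for augmented indexing, a problem that goes back to [21]. Suppose $g$ has size at most $N$ and satisfies (2) for $f_d$ with $\eta=1/4$. Draw $\theta$ uniformly and independently of $g$. Let $M$ be the restriction of $S(\theta)$ to the at most $N$ coordinates that $g$ reads.

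From $g$, $M$ and $\theta_{<t}$ one can compute $g(S(\theta)\odot x_t(\theta_{<t},1))$. When $a_t=a$, its sign equals $\theta_t$ with probability at least $3/4$, by (9). The chain rule and Fano's inequality give, in bits,
$$N\ge I(\theta;M\mid g)=\sum_tI(\theta_t;M\mid g,\theta_{<t})\ge T'/6 .$$
Since $2^{d-1}\ge a^{-1/104}$, this exceeds $\epsilon^{-2-c}$ for large $d$, with $c=1/200$. ∎

## 6 Discussion

For every group norm in (1) except per-unit $\ell_1$, a bound on the norm is also a bound on size. A network of any depth and width is, at each input, close to a random network whose number of edges matches the capacity of a single unit up to logarithms. The generalization guarantees follow by counting these networks.

The exponent $C(p,q)$ is large, and we have not optimized it. For shallow networks on a fixed sample, (1) and [4] give better Rademacher bounds than Corollary 2. Our dependence on the ratio of group norm to operator norm is also much cruder than the one obtained in [8] for the Euclidean case. The private learner searches a finite class and is not computationally efficient.

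We leave open the smallest powers of $R$ and $\Lambda$ in Theorem 1, and whether networks of bounded path norm can be compressed to $\tilde O(\epsilon^{-2})$ edges when the input distribution is known.
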